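# Forks with Feedback: When Must an Implicit Abstraction Split Its Actions?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fork-decomposition heuristics rest on the tractability of cost-optimal planning for forks with a binary root. To obtain such a fork, every action that changes both the root and a leaf is first split in two. We ask when this split can be avoided, that is, what happens when each action mentions at most one leaf but may also change the root. A leaf action can test, write or flip a binary root, in six ways altogether. We determine the complexity of cost-optimal planning for each of the 64 sets of these modes: it is polynomial for 21 sets, NP-complete for 2, and PSPACE-complete for 41. In the last case even plan existence is PSPACE-complete. We then show that if every action has an inverse, plan existence with a binary root is polynomial, for any number of leaves and any leaf domains. The proof is a mountain-climbing argument in a product of graphs. With inverses, PSPACE-completeness returns if the root has three values, or if we ask for optimal plans and an action may differ in cost from its inverse.

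## 1. Introduction

Many admissible heuristics for cost-optimal planning are exact solution costs of a simplified task. Pattern databases (Edelkamp, 2001) and merge-and-shrink abstractions (Helmert, Haslum, & Hoffmann, 2007) simplify a task by making it small. The implicit abstractions of Katz and Domshlak (2010) instead move it into a tractable fragment. The fragment that performed best in their experiments is the *fork with a binary root*, in which any number of leaf variables depend on one two-valued variable.

The leaves of a fork read the root but never change it. Actions in planning tasks, however, often change both. In Gripper, picking up a ball moves the ball and occupies the arm. Katz and Domshlak split such an action into a root action and a leaf action that can be applied separately. Their definition of abstraction permits this because it lets one transition be represented by a path. The split forgets that the two changes belong together, and this can erase the entire heuristic estimate.

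We ask whether the split is necessary. We keep the requirement that no action mentions two leaves, but we let an action change its leaf and the root together. We call such tasks *forks with feedback*. Since the leaves share only one bit, one might expect these tasks to remain easy. The answer depends on exactly how the bit is accessed.

1. We classify cost-optimal planning for binary forks with feedback by the ways in which leaf actions may access the root. Up to exchanging the two root values, there are five maximal polynomial fragments, of which ordinary forks are one. One further fragment is NP-complete. In all the others, plan existence is already PSPACE-complete. For these, unless PSPACE ⊆ P/poly, no amount of offline computation yields a polynomial-size database from which dead ends can be recognized in polynomial time.

2. We show that plan existence for binary forks with feedback is polynomial when every action has an inverse. These tasks have cyclic causal graphs, unbounded domains, and arbitrary partial goals. The problem becomes PSPACE-complete with a three-valued root. So does cost-optimal planning with a binary root, when inverse actions may have different costs.

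Earlier work on forks varied other parameters. Large root domains make planning NP-hard (Domshlak & Dinitz, 2001; Bäckström & Jonsson, 2013). Katz and Keyder (2012) showed that three root values suffice for NP-hardness of cost-optimal planning. They also extended tractability to *semiforks*, where a bounded part of the task may influence a binary root. Here every leaf may do so. Star-topology decoupled search (Gnad & Hoffmann, 2018) permits such two-way interaction, but does not run in polynomial time in general.

The closest hardness results that we know come from outside planning. Building on Warmuth and Haussler (1984), Amarilli and Paperman (2018) proved that it is NP-hard to decide whether given words can be interleaved into a word of $(ab)^*$. In our terms, this is NP-hardness for path-shaped leaves that flip the root. Our reductions also use unary codes and a counting argument of the kind found in their work. Atig, Bouajjani, Narayan Kumar, and Saivasan (2014) showed that one shared bit makes reachability undecidable for pushdown processes. Our leaves are finite, and the difficulty lies in coordinating many of them through the one bit.

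## 2. Preliminaries

We use SAS$^+$ planning tasks $\Pi=\langle V,A,I,G,cost\rangle$ (Bäckström & Nebel, 1995). Each variable $v\in V$ has a finite domain $\mathcal D(v)$. The initial state $I$ is a complete assignment. The goal $G$, and the precondition and effect of each action in $A$, are partial assignments. Action costs are nonnegative rationals. We write $h^*(s)$ for the cost of a cheapest plan from state $s$, with $h^*(s)=\infty$ if there is none.

*Plan existence* asks whether $h^*(I)<\infty$. *Cost-optimal planning* asks for $h^*(I)$, and completeness statements refer to deciding whether $h^*(I)$ is at most a given bound. Both decision problems are in PSPACE (Bylander, 1994; Bäckström & Nebel, 1995).

A task is a *fork* with root $r$ if every action affects one variable and has preconditions only on that variable and on $r$. Katz and Domshlak (2010, Theorem 4) proved that cost-optimal planning for forks is polynomial when $|\mathcal D(r)|=2$.

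## 3. Forks with Feedback

**Definition 1** *A* **fork with feedback** *is a planning task with a distinguished variable $r$, the root, in which every action mentions at most one other variable. The other variables are the leaves. An action that mentions a leaf is a leaf action, and any other action is a root action.*

Unless stated otherwise, $\mathcal D(r)=\{0,1\}$. We view the actions of a leaf as arcs between its values, with self-loops for actions that only test the leaf. A plan then induces a path in each leaf. For a leaf without a goal value, every value counts as a goal.

A leaf action that does not mention $r$ is *neutral*. Every other leaf action has one of six *modes*, where $b\in\{0,1\}$:

| mode | precondition on $r$ | value of $r$ afterwards |
|---|---|---|
| test $\mathsf t_b$ | $b$ | $b$ |
| write $\mathsf w_b$ | none | $b$ |
| flip $\mathsf f_b$ | $1-b$ | $b$ |

The modes $\mathsf w_1,\mathsf f_1$ are *raising*, and $\mathsf w_0,\mathsf f_0$ are *lowering*.

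**Definition 2** *For a set $\Sigma$ of modes,* $\mathrm{Fork}(\Sigma)$ *is the class of binary forks with feedback in which every leaf action is neutral or has a mode in $\Sigma$. Root actions are unrestricted. The* **mirror image** *of $\Sigma$ is obtained by exchanging the subscripts 0 and 1.*

Mirroring does not affect complexity. Ordinary binary forks form the class $\mathrm{Fork}(\{\mathsf t_0,\mathsf t_1\})$. The decomposition of Katz and Domshlak (2010, Definition 6) reaches this class by replacing each action of mode $\mathsf w_b$ or $\mathsf f_b$ with a root action and a leaf action of mode $\mathsf t_b$.

To see what can be lost, take $n$ leaves, each of which reaches its goal by a single zero-cost action of mode $\mathsf f_0$. Let $I[r]=0$, and let one root action of cost 1 raise $r$. Then $h^*(I)=n$. After the split, every leaf action is applicable in the initial state, and the optimal cost is 0.

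## 4. Feedback That Can Be Kept

We first remove the effects of the initial and goal values of the root. Throughout this section, $c$ is the least cost of a root action that takes $r$ from 0 to 1, with $c=\infty$ if there is none.

**Lemma 1** *Let $\Sigma$ contain no raising mode, and let $\Pi\in\mathrm{Fork}(\Sigma)$. In polynomial time we can compute numbers $\kappa_0,\dots,\kappa_l$, possibly infinite, and tasks $\Pi_1,\dots,\Pi_l\in\mathrm{Fork}(\Sigma)$ whose root has initial and goal value 1, such that $h^*(I)$ is the minimum of $\kappa_0$ and the numbers $\kappa_j+(\text{optimal cost of }\Pi_j)$.*

**Proof:** Leaf actions applied when $r=0$ leave $r$ at 0. Hence, while $r=0$, the leaves move independently. The least cost $\kappa_0$ of a plan in which $r$ is never 1 is therefore found by shortest-path computations.

Cut any other plan at the first and at the last state with $r=1$, obtaining a prefix, a middle part and a suffix. We ignore actions that change nothing. The prefix is empty if $I[r]=1$. Otherwise it consists of independent leaf paths followed by a raise of the root. The suffix is either empty, or consists of one action $a$ that lowers $r$, followed by independent leaf paths.

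Enumerate the kinds of suffix that are compatible with $G$: the empty one, and one for each $a$. For each kind, the least total cost of prefix and suffix is a constant $\kappa_j$ plus two terms per leaf. One term depends on the value of the leaf at the start of the middle part, and the other on its value at the end. Both are computed by shortest paths.

In $\Pi_j$, charge the first term through neutral actions out of a fresh initial value of the leaf. Charge the second through neutral actions into a fresh goal value. Omit actions of infinite cost. The new actions can always be moved to the start and to the end of a plan. Thus $\kappa_j$ plus the optimal cost of $\Pi_j$ is the least cost of a plan for $\Pi$ with that kind of suffix. □

**Theorem 1 (Tractable Feedback)** *Cost-optimal planning for* $\mathrm{Fork}(\Sigma)$ *is polynomial when $\Sigma$ is one of*

$$\{\mathsf t_0,\mathsf t_1\},\quad \{\mathsf w_0,\mathsf w_1\},\quad \{\mathsf t_1,\mathsf w_0\},\quad \{\mathsf t_1,\mathsf f_0\},\quad \{\mathsf t_0,\mathsf w_0,\mathsf f_0\}. \tag{1}$$

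**Proof:** The first case is the theorem of Katz and Domshlak. In the last three cases, Lemma 1 lets us assume $I[r]=G[r]=1$. Let $d_v(x)$ be the cost of a cheapest path from $x$ to the goal in leaf $v$, when each $\mathsf f_0$ action is charged an additional $c$.

*Case $\{\mathsf w_0,\mathsf w_1\}$.* The root never blocks a leaf action. In plans whose leaf actions are all neutral, the variables are independent. For the other plans, enumerate the last non-neutral leaf action $a$, and the value $x$ of its leaf $v$ at which it is applied. Root actions before $a$ can be deleted. A best such plan takes every other leaf along a cheapest path to its goal, takes $v$ along a cheapest path to $x$, and applies $a$. It finishes with a cheapest neutral path for $v$ and a cheapest sequence of root actions.

*Case $\{\mathsf t_1,\mathsf w_0\}$.* Change every mode $\mathsf w_0$ to $\mathsf t_0$, and add a zero-cost root action that sets $r$ to 0. This gives an ordinary fork $\Pi'$, and we claim that it has the same optimal cost. A plan for $\Pi$ becomes a plan for $\Pi'$ by inserting the new action before each former write.

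Conversely, take a plan for $\Pi'$. Restore the original modes, and keep only those root actions that set $r$ to 1 and are now met when $r=0$. By induction, the root value is at all times at least its value in the given plan. All remaining leaf preconditions on $r$, and the goal, ask for 1. Hence the result is a plan for $\Pi$.

*Case $\{\mathsf t_1,\mathsf f_0\}$.* Here $h^*(I)=\sum_v d_v(I[v])$. This is a lower bound because each flip must be followed by its own raise. It is attained by running the leaves one after another and raising $r$ immediately after each flip.

*Case $\{\mathsf t_0,\mathsf w_0,\mathsf f_0\}$.* For a state $s$ with $s[r]=0$ we have $h^*(s)=c+\sum_v d_v(s[v])$. Indeed, a plan from $s$ has at least one more raise than it has flips. The bound is attained by raising $r$ only immediately before each flip and once at the end.

A plan from $I$ that never lowers $r$ uses only neutral leaf actions. Any other plan starts with neutral actions, followed by an action $a$ that lowers $r$. The neutral actions of leaves not mentioned by $a$ can be postponed until after $a$. It therefore suffices to enumerate $a$ and, if $a$ is a leaf action, the value at which it is applied. We reach that value by a cheapest neutral path, apply $a$, and use the formula above. □

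Combining the third and fourth sets in Eq. 1 destroys tractability. Many leaves can share a period in which $r=1$, but only one of them can end it with a flip.

**Theorem 2** *Cost-optimal planning for* $\mathrm{Fork}(\{\mathsf t_1,\mathsf w_0,\mathsf f_0\})$ *is NP-complete, and it is NP-hard even with unit costs.*

**Proof:** For membership, Lemma 1 lets us assume $I[r]=G[r]=1$. Given a plan, cut all cycles out of each leaf's path. Keep only those root actions that set $r$ to 1 and are now met when $r=0$. As before, the root value is never below its value in the given plan, so the result is a plan of no greater cost. It has at most $\sum_v|\mathcal D(v)|$ leaf actions and at most as many root actions.

For hardness, we reduce from three-dimensional matching (Garey & Johnson, 1979). Let the disjoint ground sets $X,Y,Z$ have size $k$, and identify $Y\cup Z$ with $\{1,\dots,2k\}$. Create a leaf for each $x\in X$. For each triple $(x,y,z)$, this leaf has a separate path from its initial value to its goal value, made of $2k$ blocks. Block $j$ is a single $\mathsf f_0$ action if $j\in\{y,z\}$. Otherwise it is a $\mathsf t_1$ action followed by a $\mathsf w_0$ action. The root starts at 0, has no goal value, and has one action, which raises it.

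Every leaf path has $4k-2$ actions. Hence a plan has length at most $k(4k-2)+2k$ exactly when it has at most $2k$ raises. Each block needs $r=1$ at its start and leaves $r=0$. In such a plan, block $j$ of each leaf therefore starts after exactly $j$ raises. At most one flip can follow each raise, so the chosen triples are disjoint.

Conversely, given a perfect matching, execute the $j$-th blocks as follows: raise $r$, apply all the tests, apply the one flip, and apply all the writes. □

## 5. Feedback That Is PSPACE-Hard

All our remaining reductions start from the same problem.

**Definition 3** *A* **flip machine** *has $n$ binary cells and a directed graph of control states. Each arc has a label $(i,b)$. The arc can be taken when cell $i$ holds $b$, and it changes that cell to $1-b$. The machine is* **symmetric** *if its arcs come in pairs, $q\to q'$ labeled $(i,0)$ and $q'\to q$ labeled $(i,1)$.*

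**Lemma 2** *Deciding whether one configuration of a flip machine is reachable from another is PSPACE-hard, even for symmetric machines.*

**Proof:** Hearn and Demaine (2005) proved that it is PSPACE-complete to decide whether two legal orientations of a cubic constraint graph are connected by single-edge reversals that preserve legality. Legality is a condition on the three edges at each vertex.

Use one cell per edge, and a control state called the hub. Consider an edge $i$, and an assignment $\beta$ to its at most four adjacent edges under which both orientations of $i$ are legal at both endpoints. For each such pair, attach a cycle to the hub. For each adjacent edge $j$, the cycle has consecutive arcs $(j,\beta_j)$ and $(j,1-\beta_j)$, and it ends with an arc $(i,0)$. Add all reverse arcs.

Stepping back undoes a step. Thus an excursion from the hub either changes nothing, or has the effect of going once around a cycle. The latter excursions perform exactly the legal reversals. □

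In each reduction below, one leaf is the *controller*, and its domain includes the control states. The leaves $u_1,\dots,u_n$ are the *cells*, and their domains include 0 and 1. We connect these values by paths with fresh inner values. The initial and goal values of the leaves are those of the two given configurations.

The obstacle is that a signal sent through the root has no addressee, so any leaf can respond to it. We overcome this first with a conserved quantity, and then by counting.

**Theorem 3 (Opposite Changes)** *Plan existence is PSPACE-hard for* $\mathrm{Fork}(\{\mathsf f_0,\mathsf f_1\})$ *and for* $\mathrm{Fork}(\{\mathsf f_0,\mathsf w_1\})$.

**Proof:** We give every leaf value an integer height. A *track with profile* $h_0,\dots,h_k$ is a directed path whose height moves monotonically, in unit steps, from each $h_j$ to $h_{j+1}$. Upward steps have mode $\mathsf f_1$, and downward steps have mode $\mathsf f_0$.

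Let $H=4n+4$, and give label $(i,b)$ the code $\tau=4i+2b$. The codes are distinct, even, and lie between 4 and $H-2$.

- Control states have height $H$. For each arc $q\to q'$ with code $\tau$, the controller has a track from $q$ to $q'$ with profile $H,\,0,\,H-\tau,\,0,\,H$.
- Cell values 0 and 1 have height 0. Cell $u_i$ has a track from $b$ to $1-b$ with profile $0,\,H,\,\tau,\,H,\,0$, where $\tau$ is the code of $(i,b)$.

There are no root actions, and $I[r]=G[r]=1$.

To simulate a machine step, the controller and the relevant cell follow their tracks together. At each unit step, the one that descends moves first.

Conversely, consider any plan. The heights of the leaves are nonnegative and always sum to $H-1+r$. In particular, whenever one leaf is at height $H$, all the others are at height 0.

Suppose that a cell traverses a track with code $\tau'$. Call the time between its two peaks the *core* of the traversal. During the core the cell has positive height, so no other leaf reaches height $H$. Every other cell is at height 0 at both ends of the core. Once a cell leaves height 0, it cannot return without passing height $H$. Hence the other cells stay at height 0 throughout the core.

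During the core, the heights of the cell and the controller therefore sum to $H-1$ or $H$. The controller is at height 0 at both ends, never reaches $H$, and has positive height when the cell is at $\tau'\le H-2$. So it traverses the middle part $0,H-\tau,0$ of one of its tracks. At the controller's peak we get $(H-\tau)+\tau'\le H$. At the cell's valley we get $(H-\tau)+\tau'\ge H-1$. Both codes are even, so $\tau=\tau'$.

Different cores are disjoint in time, so each traversal of a controller track contains at most one core. It also contains at least one. All cells are at height 0 when it begins and when it ends, but not when the controller is at height 0, so some cell completes a track in between. Thus each controller traversal is accompanied by exactly one cell traversal, with the same label. The plan therefore describes a run of the machine.

For the second class, change every mode $\mathsf f_1$ to $\mathsf w_1$. Each leaf has the same height in $I$ and in $G$, so a plan has as many writes as flips. Since $I[r]=G[r]$, the root also rises exactly as often as it falls. Hence every write is applied when $r=0$, and the plans are the same as before. □

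**Theorem 4 (Changes with Tests)** *Plan existence is PSPACE-hard for* $\mathrm{Fork}(\Sigma)$ *when $\Sigma$ is $\{\mathsf t_0,\mathsf t_1,\mathsf f_0\}$, $\{\mathsf t_0,\mathsf t_1,\mathsf w_0\}$ or $\{\mathsf t_0,\mathsf w_0,\mathsf w_1\}$.*

**Proof:** We build the leaves from two kinds of *steps*, each a path of two actions.

| $\Sigma$ | wait | tick | root actions |
|---|---|---|---|
| $\{\mathsf t_0,\mathsf t_1,\mathsf f_0\}$ | $\mathsf t_1,\mathsf t_0$ | $\mathsf t_1,\mathsf f_0$ | raise $r$ |
| $\{\mathsf t_0,\mathsf t_1,\mathsf w_0\}$ | $\mathsf t_1,\mathsf t_0$ | $\mathsf t_1,\mathsf w_0$ | raise $r$ |
| $\{\mathsf t_0,\mathsf w_0,\mathsf w_1\}$ | $\mathsf w_1,\mathsf t_0$ | $\mathsf w_1,\mathsf w_0$ | none |

A *drop* is a change of $r$ from 1 to 0. We have $r=1$ after the first action of a step and $r=0$ after the second, so every step spans a drop. Only the second action of a tick can cause a drop.

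A *round* is a path of $3n$ steps, whose positions are indexed by $\{1,\dots,n\}\times\{0,1,*\}$ in a fixed order.

- For each $b$, cell $u_i$ has a round from $b$ to $1-b$ that ticks only at $(i,b)$. It also has a round from $b$ to $b$ that ticks only at $(i,*)$.
- For each arc $q\to q'$ with label $(i,b)$, the controller has a round from $q$ to $q'$. It waits at $(i,b)$ and at $(j,*)$ for all $j\ne i$, and ticks at the other $2n$ positions.

Let $I[r]=G[r]=0$.

A machine step determines one round per leaf, such that exactly one leaf ticks at each position. To execute a position, apply the root action if there is one, then all first actions, then the second action of the tick, and then the other second actions.

Conversely, consider a plan with $N$ drops, and let $\rho$ be the largest number of rounds run by any leaf. The steps of a leaf span distinct drops, so $N\ge3n\rho$. On the other hand, $N$ is at most the number of ticks, which is at most $2n\rho+n\rho$. Equality therefore holds throughout. Every leaf runs $\rho$ rounds, every tick causes a drop, and the $k$-th step of every leaf spans the $k$-th drop and no other.

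It follows that, for each $k$, exactly one leaf has a tick as its $k$-th step. In each round, the cells thus tick exactly where the controller waits. So the rounds describe a run of the machine. □

**Theorem 5 (Trichotomy)** *Let $\Sigma$ be a set of modes. Cost-optimal planning for* $\mathrm{Fork}(\Sigma)$ *is*

1. *polynomial, if $\Sigma$ or its mirror image is contained in one of the sets in Eq. 1;*
2. *NP-complete, if $\Sigma$ or its mirror image is $\{\mathsf t_1,\mathsf w_0,\mathsf f_0\}$;*
3. *PSPACE-complete otherwise, and then plan existence is PSPACE-complete as well.*

**Proof:** By Theorems 1 and 2, it suffices to show that every other $\Sigma$ contains, up to mirroring, one of the sets in Theorems 3 and 4.

Suppose first that $\Sigma$ has both a raising and a lowering mode. If it contains a flip, then it also contains a mode of the opposite direction, and Theorem 3 applies. Otherwise it either equals $\{\mathsf w_0,\mathsf w_1\}$, or also contains a test, and Theorem 4 applies.

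In the remaining case we may assume that $\Sigma$ has no raising mode. If it contains both tests, then it either equals $\{\mathsf t_0,\mathsf t_1\}$, or Theorem 4 applies. Otherwise it is contained in $\{\mathsf t_0,\mathsf w_0,\mathsf f_0\}$ or in $\{\mathsf t_1,\mathsf w_0,\mathsf f_0\}$. Every proper subset of the latter is covered by Eq. 1. □

The first case comprises the empty set, the six singletons, twelve pairs and two triples. The three cases therefore contain 21, 2 and 41 sets.

Katz and Domshlak obtained fast heuristic evaluation by moving most of the work into a database that is computed before the search. One could hope to treat a hard fragment in the same way, paying for its hardness only once.

**Corollary 1** *Let $\Sigma$ fall under case 3 of Theorem 5. Suppose that every task in* $\mathrm{Fork}(\Sigma)$ *has a database of polynomial size from which a fixed polynomial-time algorithm decides, for any given state $s$, whether $h^*(s)<\infty$. Then PSPACE ⊆ P/poly.*

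**Proof:** Fix a linear bounded automaton that accepts a PSPACE-complete language and clears its tape before accepting. For each input length it is simulated by a flip machine of polynomial size, with a single accepting configuration. The control state records the automaton's state and head position, and a cell is read by flipping it twice. In Theorems 3 and 4, the input then affects only the initial state of the task. One database per input length therefore serves as polynomial advice. □

## 6. Invertible Feedback

The proof of Theorem 3 uses the fact that a leaf cannot retreat along a track. We now show that this is essential.

**Definition 4** *A task is* **invertible** *if every action has a precondition on each variable that it affects, and its inverse is also an action. The inverse exchanges precondition and effect on the affected variables, and keeps the other preconditions.*

The idea behind our algorithm comes from the mountain-climbing theorem, by which two climbers who may backtrack can reach a summit from opposite sides while staying at equal altitudes (Whittaker, 1966; Goodman, Pach, & Yap, 1989). Here there are many climbers, each on its own graph, and the sum of their altitudes must stay in $\{0,1\}$. We solve separately the two problems in which the sum is bounded on one side only, and then combine the solutions by a Mayer–Vietoris argument. Reversibility is used in a related way for counter systems with an explicitly given control graph (Ganardi, Majumdar, Pavlogiannis, Schütze, & Zetzsche, 2022). Our control graph is a product of exponential size.

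### 6.1 Heights and Levels

Fix an invertible binary fork with feedback. Regard the root actions as actions of an additional leaf with a single value. Replace each neutral action by two copies, with modes $\mathsf t_0$ and $\mathsf t_1$, and discard actions that change nothing. Let $n$ now denote the number of leaves, and $d$ the size of the largest leaf domain.

For each leaf $v$, let $L_v$ be an undirected multigraph on $\mathcal D(v)\times\mathbb Z$. The vertex $(x,h)$ lies *over* $x$ and has *height* $h$. For every $h\in\mathbb Z$, an action from $x$ to $y$ and its inverse together contribute one edge $e$, with a *midheight* $m(e)$:

| mode | edge | $m(e)$ |
|---|---|---|
| $\mathsf f_1$ (inverse $\mathsf f_0$) | $(x,h)$ to $(y,h+1)$ | $h+\frac12$ |
| $\mathsf t_0$ | $(x,h)$ to $(y,h)$ | $h+\frac12$ |
| $\mathsf t_1$ | $(x,h)$ to $(y,h)$ | $h-\frac12$ |

In every case, each endpoint of $e$ has height $m(e)\pm\frac12$.

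A *point* consists of one vertex from each $L_v$, and its *level* is the sum of their heights. A *move* changes one coordinate of a point along an edge $e$. The level of the move is $m(e)$ plus the heights of the other coordinates. A move is *low* if its level is at most $\frac12$, *high* if its level is at least $\frac12$, and *legal* if it is both. A walk is low, high or legal if all its moves are.

A point of level 0 or 1 represents a state, with the level as the value of $r$. By the table, the legal moves from such a point correspond exactly to the applicable actions. Fix a point $s$ that represents $I$. Action sequences applicable in $I$ then correspond to legal walks from $s$.

### 6.2 The Envelope

A *region* $W$ is a tuple of nonempty connected subgraphs $W_v\subseteq L_v$, which we identify with their product. We write $\min W_v$ and $\max W_v$ for the extreme heights in $W_v$, possibly infinite. For an edge $e$ of $L_v$, consider the conditions

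$$m(e)+\sum_{u\ne v}\min W_u\le\tfrac12, \tag{2}$$

$$m(e)+\sum_{u\ne v}\max W_u\ge\tfrac12. \tag{3}$$

A *stage* is a region obtained from the single point $s$ in finitely many steps. Each step adds to some $W_v$ an incident edge, together with its endpoints, that satisfies Eqs. 2 and 3 for the current region. The *envelope* $E$ is the coordinatewise union of all stages.

Both conditions remain true as a region grows. Hence the union of two stages is a stage, and every finite part of $E$ lies in a stage. Likewise, $E$ contains every incident edge that satisfies both conditions for $E$. A legal move from a point of a stage satisfies both conditions, so all legal walks from $s$ stay in $E$.

We say that a subgraph of $L_v$ *repeats* if it has two vertices over the same value.

**Lemma 3** *(a) A stage in which at most one coordinate repeats has polynomial size. (b) If two coordinates of $E$ repeat, then their heights are unbounded in both directions, and every $E_v$ is a whole connected component of $L_v$.*

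**Proof:** (a) A coordinate that does not repeat has at most $d$ vertices, so its heights differ by less than $d$. By Eqs. 2 and 3, the midheights in the remaining coordinate lie in an interval of length at most $nd$.

(b) Let $E_u$ and $E_w$ repeat. Take a path in $E_u$ from $(x,h)$ to $(x,h')$ with $h'>h$. Concatenate it with its upward shifts by multiples of $h'-h$. This gives a walk of unbounded height, all of whose edges satisfy Eq. 3 for $E$. Any edge that leaves a vertex of height at most $-\sum_{v\ne u}\min E_v$ also satisfies Eq. 2. So the walk stays in $E_u$ until it exceeds that height. Together with the symmetric argument for $w$, this gives

$$\max E_u\ge1-\sum_{v\ne u}\min E_v,\qquad \min E_w\le-\sum_{v\ne w}\max E_v. \tag{4}$$

If either $\max E_u$ or $\min E_w$ is finite, then so is every term in Eq. 4. Combining the two inequalities then gives $\sum_{v\ne u,w}(\min E_v-\max E_v)\ge1$, which is impossible. Thus both are infinite, and the same holds with $u$ and $w$ exchanged. Eqs. 2 and 3 now hold for all edges of all leaves. □

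The two one-sided problems can be solved greedily. For a point $p$ of $E$, define the *descent* of $p$ in the same way as the envelope, but start from $p$, use only edges of $E$, and require only Eq. 2. Define the *ascent* of $p$ likewise, requiring only Eq. 3.

**Lemma 4** *Let $p$ be a point of $E$. (a) A low walk in $E$ joins $p$ to $s$ if and only if the descent of $p$ is $E$. (b) This property is preserved if some coordinates of $p$ are replaced by lowest vertices of the respective $E_v$. The symmetric statements hold for high walks, ascents and highest vertices.*

**Proof:** Let $W$ be a finite stage of the envelope or of a descent. A *bottom* of $W$ is a point all of whose coordinates are lowest in $W$. Every edge of $W$ satisfies Eq. 2. So, while the other coordinates are lowest, coordinate $v$ can go anywhere in $W_v$ by low moves. By induction on the steps that build $W$, its starting point is joined to each of its bottoms by a low walk in $W$.

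(a) A low walk from $p$ in $E$ stays in the descent of $p$. If the walk reaches $s$, then the descent contains $s$, and hence every stage of $E$.

Conversely, suppose that the descent is $E$. Choose a finite stage $U$ of the descent that contains $s$, and a stage $W$ of $E$ that contains $U$. Starting from $U$ and repeating the steps that built $W$ shows that $W$ is a stage of the descent too. Thus both $p$ and $s$ have low walks to the same bottom of $W$.

(b) Let $p'$ be the modified point. Its modified coordinates are as low as any vertex that the descent of $p$ reaches there. By induction, the descent of $p'$ contains all that the descent of $p$ contains in the unmodified coordinates. It therefore has the same minima as $E$, so every edge of $E$ satisfies Eq. 2 for it, and it equals $E$. □

### 6.3 From One-Sided Walks to Plans

**Lemma 5 (Crossing)** *Suppose that, within $E$, the point $s$ is joined to $p$ by a low walk and to $q$ by a high walk, and that $p$ has level at most 0. Then every walk $R$ from $p$ to $q$ in $E$ contains a point of level 0 that is joined to $s$ by a legal walk.*

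**Proof:** Let $P$ and $Q$ be the low and the high walk, and let $W$ be a stage containing $P$, $Q$ and $R$. We treat sets of moves and sets of points as vectors over $\mathbb F_2$. A walk stands for the set of moves that it uses an odd number of times. The boundary $\partial Z$ of a set $Z$ of moves is its set of points of odd degree. If $\partial Z=0$, then $Z$ is a *cycle*.

The sum $P+R+Q$ is a cycle, and so is its projection $C_v$ to each $W_v$. Let $C'_v$ be the copy of $C_v$ in which all other coordinates are fixed at lowest vertices of $W$. By Eq. 2, its moves are low. Put $P'=P+\sum_vC'_v$. Then $P'$ consists of low moves, $\partial P'=s+p$, and $P'+R+Q$ is a cycle whose projection to every $W_v$ is zero.

A *square* consists of the four moves determined by edges $e$ and $f$ in two different coordinates, with the remaining coordinates fixed. By the Künneth formula (Hatcher, 2002), the projections induce an isomorphism

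$$H_1\Big(\prod_vW_v;\mathbb F_2\Big)\cong\bigoplus_vH_1(W_v;\mathbb F_2).$$

In other words, a cycle all of whose projections vanish is a sum of squares.

Every square is entirely low or entirely high. To see this, let $\mu$ be $m(e)+m(f)$ plus the heights of the fixed coordinates. Then $\mu$ is an integer, and each of the four moves has level $\mu\pm\frac12$. They are all low if $\mu\le0$, and all high if $\mu\ge1$.

We can therefore write $P'+R+Q=S^-+S^+$, where $S^-$ is a cycle of low moves and $S^+$ is a cycle of high moves. Also write $R=R^-+R^+$, where $R^-$ contains the moves of level at most $-\frac12$ and $R^+$ the moves of level at least $\frac12$. Then

$$Z:=P'+R^-+S^-=Q+R^++S^+.$$

The first expression contains only low moves, and the second only high moves. So every move of $Z$ is legal.

We have $\partial Z=s+B$, where $B=p+\partial R^-$. Every point of $B$ lies on the walk $R$ and has level at most 0. If $s\notin B$, then $s$ has odd degree in $Z$. Its component in $Z$ then contains another point of odd degree, which belongs to $B$. In either case a legal walk, possibly empty, joins $s$ to a point of $B$. That point has level 0 or 1, and hence level 0. □

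**Theorem 6 (Tractable Invertible Feedback)** *Plan existence for invertible forks with feedback and a binary root is decidable in polynomial time.*

**Proof:** We may assume $G[r]=0$. If $G[r]=1$ we mirror the task, and if $G[r]$ is unspecified we try both values.

Call a leaf *free* if it has no goal value. A *target* is a choice, for every other leaf $v$, of a vertex of $E_v$ over $G[v]$. We claim that the task is solvable if and only if some target extends to points $p$ and $q$ of $E$ such that

$$\mathrm{level}(p)\le0,\qquad \text{the descent of }p\text{ is }E,\qquad \text{the ascent of }q\text{ is }E. \tag{5}$$

Given a plan, let $p=q$ be the endpoint of its legal walk and apply Lemma 4(a). Conversely, given Eq. 5, join $p$ to $q$ by a walk in $E$ that moves only free leaves. By Lemmas 4(a) and 5, this walk contains a point of level 0 that is legally reachable from $s$. That point represents a goal state.

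It remains to test Eq. 5. Grow a stage until no step applies or two coordinates repeat. By Lemma 3(a), this takes polynomial time.

*Case 1: the growth stops with at most one repeating coordinate.* We have computed $E$. There are polynomially many targets, because only one leaf can offer a choice. By Lemma 4(b), it suffices to put the free leaves at lowest vertices in $p$ and at highest vertices in $q$. We compute the descent and the ascent for each target.

*Case 2: two coordinates repeat.* By Lemma 3(b), each $E_v$ is a component of $L_v$. Let $g_v$ be the greatest common divisor of the net height changes along closed walks from $I[v]$ in leaf $v$. The heights of the vertices of $E_v$ over a given value form either the empty set or a coset of $g_v\mathbb Z$. A spanning tree of the component of $I[v]$ and its fundamental cycles give $g_v$ and these cosets. In particular, we can check whether a target exists, and we assume that one does.

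In this case, a descent $U$ equals $E$ exactly when one of its coordinates repeats. If none repeats, then $U$ is finite and $E$ is not. If $U_v$ repeats, then the downward shifts of a path between two vertices over the same value satisfy Eq. 2, so $\min U_v=-\infty$. Then $U_u=E_u$ for all $u\ne v$. One of these coordinates is unbounded below, so $U_v=E_v$ as well. We can thus test a descent in polynomial time, by growing it until it stops or repeats. The same holds for ascents.

Suppose that $E_v$ repeats for some free leaf $v$. Then $g_v\ne0$, so $E_v$ is unbounded in both directions. Take any target. Placing $v$ sufficiently low gives a point $p$ of level at most 0 whose descent repeats in another coordinate. Placing $v$ sufficiently high gives $q$. Hence the task is solvable.

Otherwise, every free $E_v$ has at most $d$ vertices. We again put the free leaves at lowest vertices in $p$ and at highest vertices in $q$. Let $T$ be the total height of the target. Eq. 5 implies $\mathrm{level}(p)\le0\le\mathrm{level}(q)$, since a high walk joins $q$ to $s$. The two levels differ by at most $nd$, which leaves at most $nd+1$ candidates for $T$.

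Whether some target has total height $T$ is a divisibility test, by the coset description above. Moreover, shifting the coordinates by amounts that sum to zero preserves all levels. Thus, whether the descent and the ascent repeat depends only on $T$. One test for each candidate decides Eq. 5. □

### 6.4 The Limits of Invertibility

**Theorem 7** *For invertible forks with feedback, the following problems are PSPACE-complete:*

*(a) cost-optimal planning with a binary root and costs in $\{0,1\}$, where an action and its inverse may differ in cost;*

*(b) plan existence with a three-valued root.*

**Proof:** (a) Give cost 0 to the actions of the first construction in Theorem 3, and add their inverses at cost 1. A plan of cost 0 exists exactly when the original task is solvable.

(b) We simulate a symmetric flip machine. Let $\mathcal D(r)=\{0,1,2\}$ and $I[r]=G[r]=0$. An action *sends a unit* by changing $r$ from 0 to 1, and *sends the key* by changing $r$ from 0 to 2. The inverse actions *take* a unit and the key. Let $H=4n+4$, and let $\pi_i$ be the profile $0,\,4i,\,4i-H,\,2$. We add the following paths together with their inverses.

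- Cell $u_i$ has a path from 0 to 1 that takes the key, follows $\pi_i$, and sends the key. Upward steps take a unit, and downward steps send one.
- For each arc $q\to q'$ labeled $(i,0)$, the controller has a path from $q$ to $q'$ that sends the key, follows $\pi_i$, and takes the key. Upward steps send a unit, and downward steps take one.

A machine step, in either direction, is simulated by letting the controller and the cell traverse their paths together.

Conversely, in every reachable state the key is in exactly one place. Either the controller is at a control state, or $r=2$, or exactly one cell is inside its path. When $r=2$, the only applicable actions take the key.

Consider a stay of the controller inside a path with profile $\pi_i$, and let $z$ denote its height. Initially $z\in\{0,2\}$. Suppose that cell $u_j$ takes the key from value $b$, at a moment when $z=z_0\in\{0,2\}$. Its height $y$ starts at $2b$. Put $\delta=z_0-2b\in\{-2,0,2\}$. Until the cell sends the key back, we have

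$$z=y+\delta+r,\qquad r\in\{0,1\},$$

and sending the key requires $r=0$. If the cell leaves by the end at which it entered, then its value and $z$ are unchanged.

If it leaves by the other end, then $y$ has attained both $4j$ and $4j-H$. Since $4i-H\le z\le4i$ throughout, we get

$$\delta\le4(i-j)\le\delta+1.$$

This forces $\delta=0$ and $j=i$. The cell changes from $b$ to $1-b$, while $z$ changes from $2b$ to $2-2b$.

By induction, $z\in\{0,2\}$ whenever $r=2$, so this analysis applies to every cell that takes the key during the stay. If the controller leaves by the end at which it entered, no cell has changed overall. If it crosses its path, only $u_i$ has changed, and in the direction prescribed by the corresponding arc. Every plan therefore describes a run of the machine. □

## 7. Summary

We asked when a binary fork abstraction has to split the actions that change both the root and a leaf. Four kinds of feedback, and their mirror images, can be kept without losing polynomial-time cost-optimal planning. One more kind and its mirror image are NP-complete. Every other kind lets the leaves simulate polynomial-space computation through their single shared bit. When all actions have inverses, plan existence becomes polynomial, and the two-valued root is essential for this.

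We have not evaluated the new tractable fragments as heuristics. The example in Section 3 shows only that they can retain cost that the split discards. We also leave open the exact complexity of cost-optimal planning for invertible binary forks with feedback when each action costs the same as its inverse.
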